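# Global Low-Multilinear-Rank Tensor Recovery from Modewise Measurements: The Threshold for Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian methods for recovering a low-multilinear-rank tensor from modewise measurements converge when started near the solution. We study how far this guarantee can be made global. For every even order $d\ge4$, every rank and almost every Tucker core, we construct a Gaussian modewise operator with $O(n)$ measurements, where $n$ is the side length, for which the true tensor is the only second-order critical point of the unregularized least-squares loss. The operator merges modes two at a time, and each of its matrices compresses by a factor of at most a small multiple of $n$. At the last stage this limit is sharp up to a constant: compression by a large multiple of $n$ creates a spurious local minimum, already at rank one. For the standard two-stage operator on fourth-order tensors with intermediate dimension $m$, the threshold is $m^2/n$ measurements.

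## 1 Introduction

Recovering a tensor from few linear measurements is a basic task in imaging, signal processing and machine learning. Let $\mathcal T\in\mathbb R^{n\times\cdots\times n}$ have order $d$ and multilinear rank $\boldsymbol r=(r,\ldots,r)$, and let $\boldsymbol y=\mathscr L(\mathcal T)\in\mathbb R^M$. A standard approach is to solve

$$
\min_{\mathcal X\in\mathbb M_{\boldsymbol r}} f(\mathcal X):=\tfrac12\|\mathscr L(\mathcal X)-\boldsymbol y\|^2, \tag{1.1}
$$

where $\mathbb M_{\boldsymbol r}$ is the manifold of tensors of multilinear rank $\boldsymbol r$.

Modewise operators [2] avoid storing a dense $M\times n^d$ matrix. The one-stage operator splits the modes into groups of $q$ and applies an $m\times n^q$ matrix to each group. The two-stage operator then applies an $M\times m^{d/q}$ matrix.

Zhou and Zhang [1], building on [3], proved that a block-weighted Riemannian gradient descent (RGD) method for (1.1) converges linearly near $\mathcal T$ under the tensor restricted isometry property (TRIP). They also state a guarantee with $O(n)$ measurements from a truncated higher-order SVD (HOSVD) initialization. That guarantee uses an initialization bound which TRIP does not imply (Remark 2.6).

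We therefore ask when (1.1) needs no special initialization. The answer depends on the compression ratios of the individual matrices, and the critical ratio is of order $n$.

**Related work.** Matrix sensing has no spurious local minima under restricted isometry [6, 7], and strict-saddle results are known for low tubal rank [8]. For Tucker decomposition, Frandsen and Ge [9] excluded spurious local minima of a regularized loss when the whole tensor is observed. Furman et al. [10] obtained a related result for tree tensor networks. Both landscapes contain saddles of high order.

With dense Gaussian measurements, Tucker recovery guarantees use a spectral initialization and about $n^{d/2}$ measurements [11, 12]. Low-degree evidence suggests that this is necessary for efficient algorithms [12]. Special sketches of length linear in $n$ can be decoded by dedicated procedures [13, 14]. We know of no earlier theorem excluding spurious local minima of (1.1) for $d\ge3$ with compressive measurements.

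Our operators are Gaussian versions of the tree sketches of [4, 5]. Uninformative local optima of the spiked tensor model are counted in expectation in [15], and the scale $n^{d-1}$ appearing below for dense measurements corresponds to the gradient-dynamics threshold of [16]. Our lower bound uses a Gaussian resampling argument of a familiar kind; see [17, 18] for related work on near-maximizers.

**Contributions.**

- We prove that pairwise modewise operators with $M=O(n)$ outputs and $O(n^3)$ stored entries leave no spurious second-order critical point in (1.1). This holds for every rank and almost every core (Theorem 4.2).
- For $r\ge2$, local search from any starting point reaches the convergence region of [1] in a number of steps independent of $n$ (Corollary 4.3).
- We prove a matching lower bound at the last stage (Theorem 4.4). In particular, two-stage operators with three or more groups have spurious local minima when $M=O(n)$, however small their TRIP constant.

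**Paper Outline.** Section 2 introduces the cores and operators. Section 3 describes the local search method and the stationarity conditions. Section 4 states the main results, and Section 5 lists their limitations. The main proofs are in the appendix.

## 2 Preliminaries and Problem Formulation

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$ and $r$. Tensors carry the Frobenius norm, and $\|\mathcal T\|=1$.

### 2.1 Tensor notation

For $v\subseteq[d]$ and subspaces $V_1,\ldots,V_d$, we write $V_v=\bigotimes_{j\in v}V_j$. The matricization $\mathcal Z_{(v)}$ has rows indexed by the modes in $v$.

The contraction of $\mathcal Z$ with a vector $\alpha$ in a given mode is $\mathcal Z[\alpha]$, and likewise for several vectors or a tensor. The vectors $\alpha,e$ always belong to mode $i$, and $\beta,e'$ to mode $j$. In an outer product, every factor is placed in its own modes.

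A symmetric operator $N$ on tensors is also viewed as a bilinear form $N(\mathcal Z,\mathcal Z')$, and hence as a linear functional on sums of terms $\mathcal Z\otimes\mathcal Z'$. We call $\mathcal Z$ the *left half* and $\mathcal Z'$ the *right half*. Contractions and outer products of such sums act on the left half.

### 2.2 Tucker decomposition and nondegenerate cores

Let $U_1,\ldots,U_d$ be the mode subspaces of $\mathcal T$, and let $\mathcal B\in(\mathbb R^r)^{\otimes d}$ be its core in orthonormal bases.

**Definition 2.1 (Nondegenerate core).** Nonzero subspaces $U'_1,\ldots,U'_d\subseteq\mathbb R^r$, with dimensions satisfying $r_i'\le\prod_{j\ne i}r_j'$, form a *closed tuple* if

$$\langle\mathcal B,e\otimes\mathcal Z\rangle=0\quad\text{for all } i,\ e\perp U_i',\ \mathcal Z\in U'_{[d]\setminus i}.$$

A core of full multilinear rank is *nondegenerate* if:

1. every closed tuple other than $(\mathbb R^r,\ldots,\mathbb R^r)$ consists of lines;
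2. for every closed tuple of lines $\mathbb Ru_1,\ldots,\mathbb Ru_d$ and all $i\ne j$, the $r\times r$ matrix $\mathcal B[u_l:l\ne i,j]$ is invertible.

**Lemma 2.2.** *For $d\ge3$, almost every core is nondegenerate. For $r=1$, every nonzero core is.*

*Proof.* The second claim is immediate. Tuples of dimensions $(r_i')$ form a manifold of dimension $\sum_i(r-r_i')r_i'$. Closedness of a given tuple sets $\sum_i(r-r_i')\prod_{j\ne i}r_j'$ distinct entries of $\mathcal B$ to zero in adapted bases. The second sum dominates the first term by term. Unless all $r_i'$ equal $r$ or all equal $1$, the inequality is strict at an index minimizing $r_i'$.

For lines the two sums agree, and singularity of the matrix in condition 2 is one further polynomial equation. It is nontrivial, as shown by $\mathcal B=Q\otimes\bigotimes_{l\ne i,j}u_l$ with unit $u_l$, orthogonal $Q$ and $Qu_j=u_i$. Thus the degenerate cores lie in a semialgebraic set of dimension less than $r^d$. ∎

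### 2.3 Modewise measurement

Consider a rooted forest with leaves $1,\ldots,d$, in which every root is internal and every internal node has at least two children. We identify a node with its set of leaves. For a leaf $j$, put $m_j=n$ and $\mathscr L_j=I$. For an internal node $v$, put

$$
J_v=\bigotimes_{a\text{ child of }v}\mathscr L_a,\qquad \mathscr L_v=A_vJ_v,\qquad A_v\in\mathbb R^{m_v\times\prod_am_a},
$$

where all entries of all matrices are independent and those of $A_v$ have law $N(0,1/m_v)$. The operator $\mathscr L$ is the tensor product of the $\mathscr L_v$ over the roots. The one-stage operator has $d/q$ roots, and the two-stage operator joins them under a single root.

**Definition 2.3 (Pairwise operator).** The operator is *pairwise* if $d\ge4$, every internal node has two children, the sibling of every leaf is a leaf, and $m_p=m$ for all nodes with $|p|=2$.

Put $\epsilon_v=\sqrt{n/m_v}$, which equals $1$ at a leaf, and $\epsilon=\sqrt{n/m}$. Let $N=\mathscr L^*\mathscr L$ and $N_v=\mathscr L_v^*\mathscr L_v$. Define the normalized distortion $D_v$ of an internal node by

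$$
N_v=\bigotimes_{a\text{ child of }v}N_a+\epsilon_vD_v,\qquad D_v=\epsilon_v^{-1}J_v^*(A_v^TA_v-I)J_v. \tag{2.1}
$$

Let $N^{(v)}$ be the tensor product of the $N_w$ over the maximal nodes $w$ disjoint from $v$. Applying (2.1) along the ancestors of any node $a$ gives

$$
N=N_a\otimes N^{(a)}+\sum_{w\supsetneq a}\epsilon_wD_w\otimes N^{(w)}. \tag{2.2}
$$

### 2.4 Restricted isometry properties

We say that a tensor has *bounded rank* if its multilinear rank is at most a constant depending on $d$ and $r$. This constant is fixed large enough for all tensors used below.

**Lemma 2.4.** *If $m_v\ge Cn$ at all internal nodes, then with probability at least $1-Ce^{-n}$, all unit tensors of bounded rank satisfy*

$$
|D_v(\mathcal Z,\mathcal Z')|\le C,\qquad |N(\mathcal Z,\mathcal Z')-\langle\mathcal Z,\mathcal Z'\rangle|\le C\max_{|w|\ge2}\epsilon_w\le\tfrac14. \tag{2.3}
$$

*The second bound also holds for every tensor product of operators $N_w$ on disjoint nodes.*

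*Proof.* Expanding in orthonormal product bases reduces the claim to rank-one tensors. We argue upward from the leaves. Given the bounds below $v$, we have $\|J_v\mathcal Z\|\le2$ for unit rank-one $\mathcal Z$. Bernstein's inequality [20] then gives $\mathbb P(|D_v(\mathcal Z,\mathcal Z')|>t)\le2e^{-ct^2n}$ whenever $m_v\ge t^2n$.

Take $t$ to be a large constant, and use a union bound over a $1/(4d)$-net for each of the $2|v|$ unit factors. By multilinearity, the supremum is at most twice the maximum over the nets. The second bound follows from (2.1). ∎

We use two known local results. Write $\sigma_{\min}=\min_i\sigma_r(\mathcal T_{(i)})$.

**Proposition 2.5 ([1], appendix and Theorem 4.3).**

1. *If $\mathscr P$ is the tangent projector at $\mathcal X\in\mathbb M_{\boldsymbol r}$, then $\|(I-\mathscr P)\mathcal T\|\le 2^d\|\mathcal X-\mathcal T\|^2/\sigma_{\min}$.*
2. *Fix the regularization parameter $\eta>0$ of block-weighted RGD. There are $\delta,\varrho>0$, depending only on $d,\sigma_{\min},\eta$, with the following property. If the TRIP constant of $\mathscr L$ at rank $2\boldsymbol r$ is at most $\delta$, and $\mathcal X_0\in\mathbb M_{\boldsymbol r}$ is within $\varrho$ of $\mathcal T$, then $\|\mathcal X_l-\mathcal T\|\le2^{-l}\varrho$ for all $l$.*

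**Remark 2.6 (TRIP does not control the HOSVD initialization).** The appendix of [1] asserts that the truncated HOSVD $\mathcal X_0$ of $\mathscr L^*\boldsymbol y$ satisfies $\|\mathcal X_0-\mathcal T\|\le(\sqrt d+1)\delta_{2\boldsymbol r}\|\mathcal T\|$. For $d\ge3$ and $r=1$, take

$$
\mathcal T=e_1^{\otimes d},\qquad \mathcal E=\frac2{\sqrt{n-1}}\sum_{k=2}^ne_k\otimes e_k\otimes e_2^{\otimes(d-2)},\qquad \mathscr L(\mathcal X)=\operatorname{vec}\bigl(\mathcal X+\langle\mathcal E,\mathcal X\rangle\mathcal T\bigr).
$$

A matrix of rank at most two has trace at most $\sqrt2$ times its Frobenius norm, so $\delta_{2\boldsymbol r}=O(n^{-1/2})$. However, $\mathscr L^*\boldsymbol y=\mathcal T+\mathcal E$ has leading mode-$d$ singular vector $e_2$. Hence $\mathcal X_0\perp\mathcal T$, and the asserted bound fails. Proposition 2.5 does not depend on that bound.

## 3 Local Search from an Arbitrary Starting Point

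### 3.1 Reduced objective and algorithm

The manifold $\mathbb M_{\boldsymbol r}$ is not closed, so we search over subspaces. For a tuple $V=(V_1,\ldots,V_d)$ of $r$-dimensional subspaces, let $\mathcal X(V)$ minimize $f$ over $V_{[d]}$, and put $F(V)=f(\mathcal X(V))$. Under (2.3), $F$ is smooth on a product of Grassmannians. The first phase below is the standard gradient and negative-curvature method; compare [19].

**Algorithm 1.** Start from any $V$ and set $\vartheta=(n/M)^2$.

1. If $\|\operatorname{grad}F(V)\|>\vartheta$, move a distance $c\vartheta$ along the geodesic in the negative gradient direction, and repeat.
2. Otherwise, if $\operatorname{Hess}F(V)$ has an eigenvalue below $-\vartheta$, move a distance $c\vartheta$ along the geodesic in the direction of a corresponding eigenvector, signed so that the slope is nonpositive. Return to step 1.
3. Otherwise, run the block-weighted RGD iteration of [1] from $\mathcal X(V)$.

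### 3.2 Stationarity conditions

A *second-order critical point* has zero Riemannian gradient and positive semidefinite Riemannian Hessian.

**Definition 3.1.** Let $\mathcal X\in V_{[d]}$ and $\Delta=\mathcal T-\mathcal X$. The pair $(V,\mathcal X)$ is *$\theta$-stationary* if, for all $i\ne j$ and all unit vectors $\alpha,\beta,e,e'$:

- **(a)** $N(\mathcal Z,\Delta)=0$ for all $\mathcal Z\in V_{[d]}$;
- **(b)** $|N(e\otimes\mathcal X[\alpha],\Delta)|\le C\theta^2$;
- **(c)** $|N(e\otimes\mathcal Z,\Delta)|\le C(\sigma_r(\mathcal X_{(i)})+\theta)\|\mathcal Z\|$ for all $\mathcal Z\in V_{[d]\setminus i}$;
- **(d)** $|N(e\otimes e'\otimes\mathcal X[\alpha,\beta],\Delta)|\le C(\|\mathcal X[\alpha]\|+\theta)(\|\mathcal X[\beta]\|+\theta)$.

**Lemma 3.2.** *Assume (2.3). A second-order critical point of $f$ on $\mathbb M_{\boldsymbol r}$, together with its mode subspaces, is $0$-stationary. If $\|\operatorname{grad}F(V)\|\le\theta^2$ and $\operatorname{Hess}F(V)\succeq-\theta^2I$, then $(V,\mathcal X(V))$ is $\theta$-stationary.*

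*Proof.* Condition (a) is the normal equation for the core. For $\mathcal Z'\in V_{[d]}$, consider

$$
\mathcal X(t)=(\mathcal X+t\mu\mathcal Z')\times_i(I+t\nu e\alpha^T)\times_j(I+t\nu'e'\beta^T).
$$

In both situations, the derivatives of $f(\mathcal X(t))$ at zero satisfy

$$
|N(\dot{\mathcal X},\Delta)|\le C\theta^2(|\nu|+|\nu'|),\qquad N(\dot{\mathcal X},\dot{\mathcal X})-N(\ddot{\mathcal X},\Delta)\ge-C\theta^2(\nu^2+\nu'^2).
$$

In the second situation this holds because $f(\mathcal X(t))\ge F(V(t))$ for the correspondingly moved subspaces, with equality at $t=0$.

The first inequality gives (b). Setting $\mu=0$ in the second and optimizing over $\nu,\nu'$ gives (d). For (c), choose a unit $\alpha\in V_i$ with $\|\mathcal X[\alpha]\|=\sigma_r(\mathcal X_{(i)})$. Set $\nu'=0$ and $\mathcal Z'=\alpha\otimes\mathcal Z$, so that $\ddot{\mathcal X}=2\mu\nu\,e\otimes\mathcal Z$, and optimize over $\mu,\nu$. ∎

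## 4 Landscape Analysis

The mechanism is easiest to describe informally at rank one. Far from $\mathcal T$, the correlation with the target at a node $v$ with children $a,b$ has the form $h_ah_b$ plus noise of size $\epsilon_v$. The earlier distortions give $h_a$ and $h_b$ gradients of typical sizes $\epsilon_a$ and $\epsilon_b$. Their product creates a saddle direction when $\epsilon_a\epsilon_b\gg\epsilon_v$. These gradients do vanish at some points, and the main task is to show that such points cannot be stationary.

### 4.1 A uniform corank bound

Let $W=(W_1,\ldots,W_d)$ be subspaces of $\mathbb R^n$. A *coefficient vector at $i$ supported on $W$* is a family $z=(z_v)$, indexed by the internal nodes containing $i$, with $z_v\in W_{v\setminus i}\otimes W_v$. Define $G_iz\in\mathbb R^n$ by

$$
\langle G_iz,e\rangle=\sum_{v\ni i}D_v(e\otimes z_v).
$$

Let $\Gamma_i(W)$ be $G_i$ on these vectors, followed by orthogonal projection onto $W_i^\perp$. Let $\operatorname{cor}_\tau\Gamma$ be the largest dimension of a subspace on which $\|\Gamma z\|\le\tau\|z\|$.

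**Lemma 4.1 (Corank bound).** *Let $K=rd+1$, and fix deterministic $K$-dimensional subspaces $F_1,\ldots,F_d$. There is $\tau=\tau(d,r)>0$ with the following property. If $n\ge C$ and $m_v\ge Cn$ at all internal nodes, then with probability at least $1-Ce^{-n}$, (2.3) holds and*

$$
\sum_i\operatorname{cor}_\tau\Gamma_i(W)\le\sum_i(\dim W_i-K) \tag{4.1}
$$

*simultaneously for all $W$ with $F_i\subseteq W_i$ and $\dim W_i\le K+r$.*

Each unit of corank imposes about $n$ equations, while each free direction of $W$ supplies about $n$ unknowns. At a stationary point, the stationarity conditions will use up this allowance.

### 4.2 Main Theorems

Throughout, $\mathcal T$ is fixed before $\mathscr L$ is drawn.

**Theorem 4.2 (No spurious second-order critical points).** *Let $\mathcal T$ have a nondegenerate core $\mathcal B$, let $\mathscr L$ be pairwise, and let $n\ge C$. There is a constant $C_*=C_*(d,r,\mathcal B)$ with the following property. If*

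$$
m_v\ge C_*\frac{m_am_b}{n}\quad\text{for every internal node $v$ with children $a,b$}, \tag{4.2}
$$

*then with probability at least $1-Ce^{-n}$, the only second-order critical point of $f$ on $\mathbb M_{\boldsymbol r}$ is $\mathcal T$.*

Taking $C_*$ to be an integer, we may choose $m_v=C_*^{|v|-1}n$. With a single root, this gives $M=C_*^{d-1}n$ measurements and $O(n^3)$ stored entries for every even $d\ge4$.

**Corollary 4.3 (Global convergence).** *In Theorem 4.2, suppose that $r\ge2$ and that the forest has one root, and let $C_*$ also depend on $\eta$. With the same probability, from every starting point, Algorithm 1 reaches step 3 after at most $C(M/n)^6$ moves and then converges linearly to $\mathcal T$.*

**Theorem 4.4 (Spurious local minima).** *Let $r=1$ and $\zeta\in(0,1)$. Consider any forest with $Cn\le m_w\le\prod_{a\text{ child of }w}m_a$ at all internal nodes. There is $c_*=c_*(d,\zeta)>0$ with the following property. If $n\ge1/c_*$ and some root $v$ satisfies*

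$$
m_v\le\frac{c_*}{n}\prod_{a\text{ child of }v}m_a, \tag{4.3}
$$

*then with probability at least $1-\zeta$, $f$ has a local minimizer $\mathcal X$ on $\mathbb M_{\boldsymbol r}$ with $|\langle\mathcal X,\mathcal T\rangle|\le n^{-1/2}\|\mathcal X\|$.*

**Remark 4.5 (The operators of [1, 2]).** For Gaussian matrices with $Cn\le m\le n^q$ and $M\ge Cn$, the theorems give the following.

| Operator | No spurious local minimum | Spurious local minimum at $r=1$ |
|---|---|---|
| One-stage, $q=2$, $d\ge4$ | $m\ge C_*n$ | |
| Two-stage, $d=4$, $q=2$ | $m\ge C_*n$ and $M\ge C_*m^2/n$ | $M\le c_*m^2/n$ |
| Two-stage, $d/q\ge3$ | | $M\le c_*m^{d/q}/n$ |
| One-stage, $q\ge3$ (dense if $q=d$) | | $m\le c_*n^{q-1}$ |

In the second row, increasing $m$ while keeping $M$ fixed improves the isometry bound (2.3) and yet creates spurious local minima.

## 5 Conclusion and Future Work

Pairwise modewise measurements turn the local theory of (1.1) into a global one with a number of measurements linear in $n$. The admissible compression ratio at the last stage is of order $n$.

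Several questions remain open. The constant $C_*$ comes from a compactness argument and is not explicit. The guarantee holds for each fixed target, rather than for all targets at once. It does not cover degenerate cores, odd orders or non-Gaussian matrices. The lower bound is proved at rank one and for the last stage only.

## Appendix: Complete Landscape Proofs

### A.1 Proof of Lemma 4.1

Fix $k_i=\dim W_i-K$, and let $k=\sum_ik_i$. Describe $W_i$ by appending $k_i$ orthonormal vectors to a fixed orthonormal basis of $F_i$. Each $\Gamma_i(W)$ is then a matrix with at most $C$ columns. On the event (2.3), it has norm at most $C$ and is a $C$-Lipschitz function of the appended vectors.

**Density at a fixed $W$.** The entries that a node $v$ contributes to $\Gamma_1,\ldots,\Gamma_d$ form the matrix of $D_v$ on $\mathcal K_v\times W_v$, where

$$\mathcal K_v=\bigoplus_{i\in v}W_i^\perp\otimes W_{v\setminus i}.$$

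This sum is orthogonal and is orthogonal to $W_v$. All tensors in $\mathcal K_v\oplus W_v$ have bounded rank.

Reveal the matrices upward from the leaves. At $v$, first reveal the restriction of $A_v$ to $J_vW_v$, and let $Q$ project onto $(J_vW_v)^\perp$. Up to a term already revealed,

$$
D_v(\mathcal Z,\mathcal Z')=\epsilon_v^{-1}\langle A_vQJ_v\mathcal Z,\mathscr L_v\mathcal Z'\rangle,\qquad \mathcal Z\in\mathcal K_v,\ \mathcal Z'\in W_v.
$$

These entries are conditionally Gaussian. Their covariance is $1/n$ times the Kronecker product of the Gram matrices of $QJ_v$ on $\mathcal K_v$ and of $\mathscr L_v$ on $W_v$.

Consider the event that $J_v$ on $\mathcal K_v\oplus W_v$ and $\mathscr L_v$ on $W_v$ have least singular values at least $1/2$. It is determined by what has been revealed, and it is implied by (2.3). On this event,

$$\|QJ_v\mathcal Z\|=\min_{\mathcal Z'\in W_v}\|J_v(\mathcal Z+\mathcal Z')\|\ge\|\mathcal Z\|/2,$$

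so the covariance is at least $I/(16n)$. Iterating over the nodes, the joint law of the $\Gamma_i(W)$, restricted to (2.3), has density at most $(3n)^{P/2}$. Here $P\le Cn$ is their total number of entries in bases of the spaces $W_i^\perp$.

**Volume.** Fix integers $s_i\ge0$ with sum $k+1$, and suppose that $\operatorname{cor}_{2\tau}\Gamma_i(W)\ge s_i$ for all $i$. Then there are orthogonal matrices $O_i$, taken from fixed nets of size at most $(C/\tau)^C$, such that the first $s_i$ columns of $\Gamma_iO_i$ have norm at most $3\tau$. The other columns have norm at most $C$.

A ball of radius $t$ in dimension $n'\ge n/2$ has volume at most $(Ct/\sqrt n)^{n'}$. Hence this event, intersected with (2.3), has probability at most $C^n\tau^{(k+1)n-C}$.

**Union bound.** The appended vectors admit a $c\tau$-net of size $(C/\tau)^{kn}$. By the Lipschitz bound, a violation of (4.1) produces the preceding event at a net point. Summing over the boundedly many choices of $(k_i)$ and $(s_i)$ gives probability at most $C^n\tau^{n-C}$. The constants do not depend on $\tau$, so this is at most $e^{-n}$ for small $\tau$ and $n\ge2C$. ∎

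### A.2 Stationary pairs are close to the target

Let $s(\mathcal X)=\|\mathcal X\|$ if $r=1$. If $r\ge2$, let $s(\mathcal X)$ be the distance from $\mathcal X$ to the tensors of rank at most one.

**Proposition A.1.** *Let $\mathcal B$ be nondegenerate and $\varrho>0$. There is $C_*$ with the following property. Suppose that a pairwise operator satisfies (2.3), (4.2), and the conclusion of Lemma 4.1 for some $F_j\supseteq U_j$. Then every $\theta$-stationary pair with $s(\mathcal X)>0$ and $\theta\le\epsilon\,s(\mathcal X)$ satisfies $\|\mathcal X-\mathcal T\|\le\varrho$.*

*Proof.* Suppose not, and take a sequence of counterexamples with $C_*\to\infty$. We suppress the sequence index and pass to subsequences freely. In this proof, constants may depend on the sequence. We may assume that the forest is fixed. By (4.2),

$$
\epsilon\to0,\qquad \epsilon_v=o(\epsilon_a\epsilon_b),\qquad \epsilon_v=o(\epsilon)\ \text{ if }|v|>2.
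$$

Let $x_j\in V_j$ be the unit factors of a best rank-one approximation of $\mathcal X$. Rotate each mode so that $\mathcal T$ is the same tensor throughout and, in terms of leading coordinate subspaces,

$$
U_j=\mathbb R^r,\qquad F_j=\mathbb R^K,\qquad x_j\in\mathbb R^{K+1},\qquad V_j\subseteq W_j:=\mathbb R^{K+r}.
$$

By (a) and (2.3), $\mathcal X$ is bounded. We may therefore assume that $\mathcal X\to\mathcal X^\infty$, that $V_j\to V_j^\infty$, and that the $x_j$ converge.

For $\mathcal Z\in W_{[d]\setminus i}$, define

$$
z_i(\mathcal Z)=\bigl(\epsilon_v\mathcal Z_{(v\setminus i)}N^{(v)}\Delta_{(v)}^T\bigr)_{v\ni i},\qquad \mathcal C_v=\mathcal X_{(v)}N^{(v)}\Delta_{(v)}^T.
$$

Thus $z_i(\mathcal X[\alpha])=(\epsilon_v\mathcal C_v[\alpha])_{v\ni i}$. By (2.2),

$$
N(e\otimes\mathcal Z,\Delta)=N^{(i)}(\mathcal Z,\Delta[e])+\langle G_iz_i(\mathcal Z),e\rangle. \tag{A.1}
$$

The first term vanishes when $e\perp W_i$. If $v$ has children $a\ni i$ and $b\ni j$, then (2.2) also gives

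$$
N(e\otimes e'\otimes\mathcal X[\alpha,\beta],\Delta)=(N_a\otimes N_b)(e\otimes e'\otimes\mathcal C_v[\alpha,\beta])+\sum_{w\supseteq v}\epsilon_wD_w(e\otimes e'\otimes\mathcal C_w[\alpha,\beta]). \tag{A.2}
$$

Given fixed subspaces $F_j\subseteq W_j'\subseteq W_j$, call a fixed coefficient vector $z$ supported on $W'$ a *relation at $i$* if $\Gamma_i(W')z\to0$. Relations remain relations when $W'$ is enlarged. Bound (4.1) has the following consequence.

> **Saturation.** Suppose that, for every $i$, $\mathcal R_i$ is a space of relations at $i$ with $\dim\mathcal R_i\ge\dim W_i'-K$. Then all these inequalities are equalities, and $\mathcal R_i$ contains every relation at $i$, along every subsequence.

#### Case 1: $\mathcal X^\infty=0$

Put $\sigma=\|\mathcal X\|>0$, so that $\theta=o(\sigma)$. Let $\mathcal X/\sigma\to\widehat{\mathcal X}$, with mode subspaces $\widehat V_j\subseteq V_j^\infty$. Set $W_j'=F_j+\widehat V_j$.

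**Step 1: bounds on the coefficients.** Fix an internal node $v$, distinct $i,j\in v$, and unit $\alpha,\beta$. For $e'\in F_j$, the vector $z_i(e'\otimes\mathcal X[\alpha,\beta])$ has $v$-component $\epsilon_ve'\otimes\mathcal C_v[\alpha,\beta]$. If $\mathcal C_v[\alpha,\beta]\ne0$, these vectors form a space of dimension $K>rd\ge\operatorname{cor}_\tau\Gamma_i(W)$. Hence, for some unit $e'$, the image under $\Gamma_i(W)$ has norm at least $\tau\epsilon_v\|\mathcal C_v[\alpha,\beta]\|$.

Apply (A.1) and (d), and sum over an orthonormal basis of vectors $\beta\in W_j$. This gives

$$
\epsilon_v\|\mathcal C_v[\alpha]\|\le C\sigma(\|\mathcal X[\alpha]\|+\theta).
$$

We may therefore assume that $\epsilon_v\mathcal C_v/\sigma^2\to\widehat{\mathcal C}_v$, and the left half of the limit lies in $\widehat V_v$. Its right half lies in $U_v$, because

$$
\mathcal C_v=\mathcal C_v'+O(\sigma^2),\qquad \mathcal C_v':=\mathcal X_{(v)}N^{(v)}\mathcal T_{(v)}^T\in V_v\otimes U_v. \tag{A.3}
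$$

**Step 2: the gradient equations saturate the bound.** For $\alpha\in\widehat V_i$, let $\widehat z_i(\alpha)=(\widehat{\mathcal C}_v[\alpha])_{v\ni i}$. If $e\perp U_i$, then $\Delta[e]=-\mathcal X[e]$. Dividing (b) by $\sigma^2$ and using (A.1), we obtain

$$
\langle G_i\widehat z_i(\alpha),e\rangle=\langle\widehat{\mathcal X}_{(i)}\widehat{\mathcal X}_{(i)}^T\alpha,e\rangle+o(1), \tag{A.4}
$$

uniformly over unit $e\perp U_i$. Thus $\widehat z_i(\alpha)$ is a relation for $W'$.

The matrix $\widehat{\mathcal X}_{(i)}\widehat{\mathcal X}_{(i)}^T$ is invertible on $\widehat V_i$. By (A.4), it maps $\ker\widehat z_i$ into $\widehat V_i\cap U_i$. Consequently,

$$
\operatorname{rank}\widehat z_i\ge\dim\widehat V_i-\dim(\widehat V_i\cap U_i)\ge\dim W_i'-K. \tag{A.5}
$$

By saturation, every relation at $i$ for $W'$ has the form $\widehat z_i(\alpha)$.

**Step 3: some $\widehat{\mathcal C}_v$ is nonzero.** Otherwise (A.5) gives $\widehat V_i\subseteq U_i$ for all $i$. Choose unit vectors $u_i\in\widehat V_i$. The limit of (c) gives $\mathcal T[u_l:l\ne i]=0$ for every $i$. The lines $\mathbb Ru_i$ then form a closed tuple whose matrices in Definition 2.1 are singular, a contradiction.

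Fix a minimal node $v$ with $\widehat{\mathcal C}_v\ne0$.

**Step 4: if $|v|>2$, then $\widehat V_l=V_l^\infty$ for all $l\in v$.** Suppose that $I=\{l\in v:\dim\widehat V_l<r\}$ is nonempty. Then $r\ge2$. Fix a unit $\mathcal Z_0\in\widehat V_v$ with $\widehat{\mathcal C}_v[\mathcal Z_0]\ne0$. For $i\in I$ and $\mathcal Z'\in V_{v\setminus i}$, put

$$z=z_i\bigl(\mathcal Z'\otimes\mathcal X[\mathcal Z_0]/\sigma\bigr).$$

By (c) and (A.1), $\|\Gamma_i(W)z\|=o(\sigma)\|\mathcal Z'\|$.

For $w\supseteq v$, we have $z_w=\sigma\mathcal Z'\otimes(\widehat{\mathcal C}_w[\mathcal Z_0]+o(1))$. In particular, $\|z\|\ge c\sigma\|\mathcal Z'\|$. For $w\subsetneq v$, the component $z_w$ lies in $V_{w\setminus i}\otimes U_w$ up to an error $O(\epsilon_w\sigma\|\mathcal Z'\|)$.

Let $W''_l=W_l$ for $l\in I$, and $W_l''=W_l'$ otherwise. The spaces formed by these vectors $z$ converge to a space of relations at $i$ for $W''$, of dimension $r^{|v|-1}>r$. Together with (A.5) at the leaves outside $I$, this contradicts saturation.

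**Step 5: negative curvature.** Let $a,b$ be the children of $v$, and choose $i\in a$ and $j\in b$. Define

$$\Phi_a:V_{a\setminus i}\otimes U_a\to\mathbb R^n,\qquad \langle\Phi_a\xi,e\rangle=N_a(e\otimes\xi),$$

and define $\Phi_b$ in the same way. We claim that $\|\Phi_a\xi\|\ge c\epsilon_a\|\xi\|$. If $a$ is a leaf, then $\Phi_a$ is an inclusion and the claim is clear.

Otherwise $|v|>2$. Suppose that $\Phi_a\xi=o(\epsilon_a)$ for unit $\xi$ along a subsequence. Apply (2.2) inside the subtree of $a$. For $e\perp U_i$, it gives $\langle\Phi_a\xi,e\rangle=\langle G_iz,e\rangle$, where $z$ has components only at nodes $w\subseteq a$. These satisfy $z_w\in V_{w\setminus i}\otimes U_w$ and $z_a=\epsilon_a\xi$.

By Step 4, a limit of $z/\|z\|$ is a nonzero relation for $W'$. By Step 2, it equals some $\widehat z_i(\alpha)$. But $\widehat z_i(\alpha)$ vanishes at all nodes $w\subseteq a$, since $v$ is minimal. This contradiction proves the claim. The same argument applies to $b$.

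Now choose unit $\alpha,\beta$ with $\widehat{\mathcal C}_v[\alpha,\beta]\ne0$. By Step 1 and (A.3), the right side of (A.2), viewed as a matrix in $(e,e')$, equals

$$(\Phi_a\otimes\Phi_b)\,\mathcal C_v'[\alpha,\beta]+O(\sigma^2).$$

The first term has bounded rank, so its spectral norm is at least $c\sigma^2\epsilon_a\epsilon_b/\epsilon_v$. This is much larger than $\sigma^2$, contradicting (d).

#### Case 2: $\mathcal X^\infty\ne0$

**Step 1: the limit has rank one.** Put $\Delta^\infty=\mathcal T-\mathcal X^\infty$. The limit of (b), with $e=\alpha\perp U_i$, gives $\mathcal X^\infty[\alpha]=0$. Hence the mode subspaces $U_i'$ of $\mathcal X^\infty$ lie in $U_i$.

If $\dim U_i'<r$, the limit of (c) gives $\langle\mathcal T,e\otimes\mathcal Z\rangle=0$ for $e\perp U_i'$ and $\mathcal Z\in U'_{[d]\setminus i}$. If $\dim U_i'=r$, this holds trivially. The tuple $(U_i')$ is therefore closed.

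If it is the full tuple, then (a) gives $\mathcal X^\infty=\mathcal T$, which is excluded. By nondegeneracy, $r\ge2$ and

$$\mathcal X^\infty=\lambda u_1\otimes\cdots\otimes u_d,\qquad \lambda\ne0,\qquad x_l\to u_l\in U_l.$$

Each matrix $\mathcal T[u_l:l\ne i,j]$ has rank $r$, so

$$
E_{ij}:=\Delta^\infty[u_l:l\ne i,j]\in U_i\otimes U_j
$$

is nonzero.

Let $S_l=V_l\cap x_l^\perp$, with limit $S_l^\infty$. Decompose $\mathcal X=\sum_{I\subseteq[d]}\mathcal X_I$ orthogonally, where $\mathcal X_I$ has its mode-$l$ fibers in $S_l$ for $l\in I$ and in $\mathbb Rx_l$ otherwise. Optimality of the rank-one approximation gives $\mathcal X_{\{l\}}=0$ for every $l$.

Put $s=s(\mathcal X)=\|\mathcal X-\mathcal X_\emptyset\|\to0$, and let $(\mathcal X-\mathcal X_\emptyset)/s\to\widehat{\mathcal X}\ne0$. For unit $\alpha\in S_i$, we have $\sigma_r(\mathcal X_{(i)})\le\|\mathcal X[\alpha]\|\le s$. When a converging vector is contracted with $\widehat{\mathcal X}$, we mean its limit.

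**Step 2: $s=o(\epsilon)$.** Apply (c) and (2.3) to $\mathcal Z=\beta\otimes\bigotimes_{l\ne i,j}x_l$, with unit $\beta\in S_j$. This gives $\mathcal T[x_l:l\ne i,j]\,\beta=O(s+\epsilon)$. The matrix on the left lies in $U_i\otimes U_j$ and tends to one of rank $r$. Therefore

$$
\|P_{U_j}\beta\|=O(s+\epsilon)\quad\text{for all unit }\beta\in S_j. \tag{A.6}
$$

In particular, $S_j^\infty\perp U_j$.

For unit $\alpha\in S_i$ and $\beta\in S_j$, divide (d) by $s$ and take the limit. Since $\Delta^\infty\in U_{[d]}$, we obtain $\widehat{\mathcal X}[\alpha,\beta,(u_l)_{l\ne i,j}]\,E_{ij}=0$. Hence $\mathcal X_I=o(s)$ when $|I|=2$.

Next let $|I|\ge3$. Let $\mathcal Z$ be a unit rank-one tensor whose factors lie in $S_l$ for $l\in I$ and equal $x_l$ otherwise. By (a),

$$N(\mathcal Z,\mathcal X-\mathcal X_\emptyset)=N(\mathcal Z,\mathcal T-\mathcal X_\emptyset).$$

The left side is $\langle\mathcal Z,\mathcal X\rangle+o(s)$. By (2.1), the right side is

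$$
\langle\mathcal Z,\mathcal T\rangle+\epsilon\sum_{|p|=2}(D_p\otimes I)(\mathcal Z,\mathcal T-\mathcal X_\emptyset)+o(\epsilon),
$$

where $p$ runs over the parents of the leaves. By (A.6), the first term is $O((s+\epsilon)^3)$. Each summand is $O(s+\epsilon)$, because some factor of $\mathcal Z$ outside $p$ lies in $S_l$.

Thus $\mathcal X_I=o(s+\epsilon)$ for every nonempty $I$. It follows that $s=o(s+\epsilon)$, that is, $s=o(\epsilon)$.

**Step 3: saturation.** Set $W_l'=\mathbb R^{K+1}+S_l^\infty$. This space contains $V_l^\infty$ and has dimension at most $K+r$.

Let $i$ be any leaf, with sibling $j$ and parent $p$. Take unit vectors $\beta\in V_j$ and $e\perp W_i'$. Since $e$ is orthogonal to $U_i$ and to $x_i$, we have $\Delta[e]=O(s)$. Apply (c) and (A.1) to $\mathcal Z=\beta\otimes\bigotimes_{l\ne i,j}x_l$, and divide by $\epsilon$. Since $s=o(\epsilon)$, and $\epsilon_v=o(\epsilon)$ for $v\supsetneq p$, the vectors

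$$
z_p=\beta\otimes E_{ij}\quad(\beta\in V_j^\infty),\qquad z_v=0\quad(v\supsetneq p) \tag{A.7}
$$

are relations at $i$. They form a space of dimension $r$.

By saturation, $W'=W$, each sum $\mathbb R^{K+1}+S_l^\infty$ is direct, and (A.7) describes all relations at $i$.

**Step 4: negative curvature.** Choose $i$ and converging unit vectors $\alpha_0\in S_i$ with $\widehat{\mathcal X}[\alpha_0]\ne0$. Let $j$ and $p$ be the sibling and parent of $i$. We have $\mathcal C_p[\alpha_0]=O(s)$ and $\mathcal C_p[x_i]\to\lambda u_j\otimes E_{ij}$. Hence there is $\kappa=O(s)$ such that $\alpha=\alpha_0-\kappa x_i$ satisfies

$$
\mathcal C_p[\alpha]\perp u_j\otimes E_{ij},\qquad \mathcal X[\alpha]=O(s). \tag{A.8}
$$

By Step 3, there is a fixed $e_0\in W_i$, orthogonal to $\mathbb R^{K+1}$, whose orthogonal projection onto $S_i^\infty$ is the limit of $\alpha_0$. Then $\mathcal X[e_0]/s\to\widehat{\mathcal X}[\alpha_0]$.

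Define a linear functional on $W_j\otimes W_p$ by $\ell(\beta\otimes E)=\langle e_0\otimes\beta,E\rangle$. It vanishes on every $\beta\otimes E_{ij}$, since $e_0\perp U_i$. Using $\mathcal X_{\{i\}}=0$, we find

$$
\ell(\mathcal C_p[\alpha])=-N^{(i)}(\mathcal X[\alpha],\mathcal X[e_0])=-s^2\bigl(\|\widehat{\mathcal X}[\alpha_0]\|^2+o(1)\bigr). \tag{A.9}
$$

Thus $\gamma:=\|\mathcal C_p[\alpha]\|\ge cs^2$.

Let $z=z_i(\mathcal X[\alpha])$. Then $\|z\|\ge\epsilon\gamma$, while (b) and (A.1) give

$$\|\Gamma_i(W)z\|\le C\epsilon^2s^2=o(\|z\|).$$

So $z/\|z\|$ tends to a vector of the form (A.7), with $\beta\ne0$. By (A.8), $\beta\in S_j^\infty$. It follows that $\|z\|\sim\epsilon\gamma$ and $\mathcal C_p[\alpha]/\gamma\to\beta\otimes E_{ij}$. Since $\ell$ vanishes on this limit, (A.9) gives $s^2=o(\gamma)$.

Finally, choose $\beta'\in S_j$ with $\beta'\to\beta$. Identity (A.2) at $v=p$ gives

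$$
N(e\otimes e'\otimes\mathcal X[\alpha,\beta'],\Delta)=\gamma\bigl(\|\beta\|^2\langle e\otimes e',E_{ij}\rangle+o(1)\bigr).
$$

By (d), the left side is $O(s^2)=o(\gamma)$. This contradicts $E_{ij}\ne0$. ∎

### A.3 Complete proofs of Theorem 4.2 and Corollary 4.3

Choose deterministic subspaces $F_j\supseteq U_j$ and work on the event of Lemma 4.1.

*Proof of Theorem 4.2.* Fix $\varrho<2^{-d-2}\sigma_{\min}$. A second-order critical point $\mathcal X\in\mathbb M_{\boldsymbol r}$ is $0$-stationary and has $s(\mathcal X)>0$. Proposition A.1 gives $\|\Delta\|\le\varrho$. Criticality gives $N(\mathscr P\Delta,\Delta)=0$. By (2.3) and Proposition 2.5,

$$
\tfrac12\|\Delta\|^2\le N(\Delta,\Delta)=N((I-\mathscr P)\mathcal T,\Delta)\le2^{d+1}\|\Delta\|^3/\sigma_{\min}.
$$

Hence $\Delta=0$. ∎

*Proof of Corollary 4.3.* Along a unit-speed geodesic, the subspaces $V_j$ have orthonormal frames whose first three derivatives are bounded. In the associated product basis,

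$$F=\tfrac12\bigl(N(\mathcal T,\mathcal T)-h^TH^{-1}h\bigr),$$

where $H\succeq I/2$ is the matrix of $N$ and $h$ is the vector of $N(\cdot,\mathcal T)$. By (2.3), the first three derivatives of $F$ along the geodesic are bounded by $C$. For a small enough step constant, Taylor's theorem shows that every move decreases $F$ by at least a constant times $\vartheta^3$. Since $0\le F\le1$, there are at most $C(M/n)^6$ moves.

Take $\varrho<\sigma_{\min}$ as in Proposition 2.5, and put $\epsilon_0=\sqrt{n/M}$. The final pair is $\theta$-stationary with $\theta=\epsilon_0^2$. Suppose that $\|\Delta\|>\varrho$, and let $W_j=F_j+V_j$.

For $\mathcal Z\in V_{[d]\setminus i}$, the root component of $z_i(\mathcal Z)$ is $\epsilon_0\mathcal Z\otimes\Delta$. Since $\sigma_r(\mathcal X_{(i)})\le s(\mathcal X)$, condition (c) and (A.1) give

$$
\|\Gamma_i(W)z_i(\mathcal Z)\|\le\frac{C(s(\mathcal X)+\theta)}{\varrho\,\epsilon_0}\|z_i(\mathcal Z)\|.
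$$

For every $i$, these vectors form a space of dimension $r^{d-1}>r$. Thus (4.1) forces $s(\mathcal X)+\theta\ge c\varrho\epsilon_0$.

By (4.2), $\epsilon_0\le C_*^{-1/2}\epsilon$. For large $C_*$, we therefore have $s(\mathcal X)>0$ and $\theta\le\epsilon s(\mathcal X)$, contradicting Proposition A.1. Hence $\|\mathcal X-\mathcal T\|\le\varrho$, and in particular $\mathcal X\in\mathbb M_{\boldsymbol r}$. For large $C_*$, (2.3) gives the TRIP constant required by Proposition 2.5, which completes the proof. ∎

### A.4 Complete proof of Theorem 4.4

Let $\mathrm w(\Omega)=\mathbb E\sup_{x\in\Omega}\langle g',x\rangle$ denote Gaussian width. We use two standard facts [20, Chapter 7]. By the Sudakov–Fernique inequality, a $\Lambda$-Lipschitz map increases width by a factor of at most $\Lambda$. By Sudakov's inequality, $\Omega$ is covered by $\exp(C\mathrm w(\Omega)^2/t^2)$ balls of radius $t$. Constants $C_\zeta$ may depend on $d$ and $\zeta$.

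**Reduction.** For a unit rank-one tensor $x$, let $\phi(x)$ be the cosine of the angle between $\mathscr Lx$ and $\boldsymbol y$. We have

$$\min_\lambda f(\lambda x)=\tfrac12\|\boldsymbol y\|^2(1-\phi(x)^2).$$

A local maximizer of $\phi$ with positive value therefore yields a local minimizer of $f$.

The function $\phi$ factors over the roots. Setting the factors outside $v$ equal to those of $\mathcal T$, we may assume that $v=[d]$ and $M=m_v$. By rotation invariance, we may also take $\mathcal T=t_1\otimes\cdots\otimes t_d$ with independent uniform unit vectors $t_j$.

**Decoupling.** Let $\psi=J_v\mathcal T/\|J_v\mathcal T\|$. Draw an independent matrix $A^0$ with the law of $A_v$ and an independent $g\sim N(0,I_M)$. We realize

$$
A_v=A^0+(g/\sqrt M-A^0\psi)\psi^T.
$$

This has the required law conditionally on $J_v$ and $\mathcal T$, and $\boldsymbol y$ is a positive multiple of $g$. Put

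$$
\mathscr L^0=A^0J_v,\qquad \pi(x)=\frac{\mathscr L^0x}{\|\mathscr L^0x\|},\qquad H(x)=\langle g,\pi(x)\rangle.
$$

The process $H$ is independent of $\mathcal T$. With probability at least $1-Ce^{-n}$, both $\mathscr L$ and $\mathscr L^0$ satisfy (2.3), and $\|g\|\le2\sqrt M$. On this event, $\|\mathscr Lx-\mathscr L^0x\|\le C|\langle J_vx,J_v\mathcal T\rangle|$, so

$$
\bigl|\,\|g\|\phi(x)-H(x)\bigr|\le C\sqrt M\,|\langle J_vx,J_v\mathcal T\rangle|. \tag{A.10}
$$

**The near-maximizers have bounded width.** Condition on matrices for which $\mathscr L^0$ satisfies (2.3). Let

$$H^*=\max H,\qquad \Omega=\{x:H(x)\ge H^*-n^{-1/2}\}.$$

A net bound for the multilinear form $\langle g,\mathscr L^0x\rangle$ gives $\mathbb EH^*\le C\sqrt n$. For an independent copy $g'$ of $g$, the vector $\sqrt{1-1/n}\,g+g'/\sqrt n$ has the same law as $g$. Restricting its maximum to $\Omega$ gives

$$
\mathbb EH^*\ge\sqrt{1-1/n}\,(\mathbb EH^*-n^{-1/2})+n^{-1/2}\,\mathbb E\,\mathrm w(\pi(\Omega)).
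$$

Hence $\mathbb E\,\mathrm w(\pi(\Omega))\le C$.

For unit $x,x'$ and $\mu,\mu'>0$, we have $\|\mu x-\mu'x'\|^2\ge\mu\mu'\|x-x'\|^2$. Together with (2.3), this gives $\|\pi(x)-\pi(x')\|\ge\|x-x'\|/2$. By Markov's inequality, $\mathrm w(\Omega)\le C_\zeta$ with probability at least $1-\zeta/4$. Fix such a $g$.

**The target is nearly invisible on $\Omega$.** Split $\Omega$ into at most $C_\zeta$ pieces of diameter at most $1/4$. On each piece, choose the signs of the unit factors $x_j$ to agree with those of a reference point. Each factor then has inner product at least $0.9$ with its reference factor. Consequently, $\langle x_j,x_j'\rangle>0$ for any two points of the piece, and the partial products $x_w=\bigotimes_{j\in w}x_j$ are $1$-Lipschitz functions of $x$.

For an internal node $w\ne v$, fix $j\in w$ and condition on all $t_l$ with $l\ne j$. By (2.3), $D_w(x_w,t_w)=\langle t_j,h(x)\rangle$, where $h$ is bounded by $C$ and is $C$-Lipschitz on each piece. The same is true of $\langle x_j,t_j\rangle$, with $h(x)=x_j$. On each piece, the expected supremum of the absolute value is therefore at most $C(\mathrm w(\Omega)+1)/\sqrt n$.

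Thus, with probability at least $1-\zeta/4$, all $x\in\Omega$ satisfy

$$
|\langle x_j,t_j\rangle|\le C_\zeta n^{-1/2},\qquad \epsilon_w|D_w(x_w,t_w)|\le C_\zeta m_w^{-1/2}. \tag{A.11}
$$

Since $m_w\le\prod_am_a$, induction using (2.1) gives $|N_w(x_w,t_w)|\le C_\zeta m_w^{-1/2}$ for every $w\ne v$. By (4.3),

$$
|\langle J_vx,J_v\mathcal T\rangle|\le C_\zeta\prod_{a\text{ child of }v}m_a^{-1/2}\le C_\zeta\sqrt{\frac{c_*}{nM}}.
$$

For small $c_*$, (A.10) now gives $\bigl|\,\|g\|\phi-H\bigr|\le1/(4\sqrt n)$ on $\Omega$.

**A spurious minimizer.** Let $x$ maximize $\phi$ on the compact set $\Omega$. Then $H(x)\ge H^*-1/(2\sqrt n)$. Hence $x$ is an interior point of $\Omega$ and a local maximizer of $\phi$.

Its value is positive when $H^*>n^{-1/2}$. This fails with probability at most $n^{-1/2}$, because $H^*$ dominates the absolute value of a standard Gaussian. Finally, (A.11) gives $|\langle x,\mathcal T\rangle|\le C_\zeta/n\le n^{-1/2}$ for large $n$. For $n\ge1/c_*$ and small $c_*$, the failure probabilities sum to at most $\zeta$. ∎
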